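\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Projection approach to mean-variance portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a portfolio of $N$ Gaussian assets, optimized under a budget constraint and a return constraint, with both the means and the covariances estimated from $T$ observations. Varga-Haszonits, Caccioli and Kondor found by the replica method that for $N/T\to r<1$ the out of sample variance is $1/(1-r)$ times the true optimum and the in-sample variance is $1-r$ times the true optimum. We give a short, self-contained proof in which both factors come from minimizing one quadratic in one real variable. It needs no replicas, no Wishart theory and no inversion of a random matrix. It gives convergence of all moments, hence self-averaging, and it shows exactly when the noise in the estimated means can be ignored.
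\end{abstract}

\section{Introduction}

The portfolio selection rule of Markowitz \cite{Markowitz} is applied to estimated inputs, and the estimation error is large when the number $N$ of assets is comparable to the length $T$ of the sample. Pafka and Kondor \cite{PK} quantified this for the global minimum variance portfolio of independent assets. Varga-Haszonits, Caccioli and Kondor \cite{VCK} treated a general covariance matrix and the whole efficient frontier. Their main result is that, with $r=N/T$, the true variance of the estimated portfolio exceeds the optimum by the factor $1/(1-r)$, while its estimated variance falls short by the factor $1-r$. The derivation continues the number of replicas analytically to zero, a step they describe as heuristic.

Rigorous treatments exist. Kan and Smith \cite{KS} found the finite sample distribution of the estimated frontier and of its out of sample variance; see also \cite{OS,BDPT,KLW}. El Karoui studied the in-sample \cite{EK1} and realized \cite{EK2} risk in high dimensions. With a single known constraint, the out of sample law goes back, for complex data, to Reed, Mallett and Brennan \cite{RMB}. The usual route is to solve the optimization problem in terms of the inverse sample covariance matrix and then use the distribution theory of that matrix. For example, the in-sample formula of \cite[Sec.~3.1]{EK1} rests on a theorem about blocks of inverse Wishart matrices, followed by a matrix perturbation argument for the estimated means. The out of sample law, as presented in \cite[Sec.~3.1]{Besson}, uses a partitioned inverse and the Student law of a ratio of Wishart blocks.

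The proof given here never solves for the estimated portfolio. By rotational symmetry it is enough to find one of its coordinates, and an orthogonal projection removes all the others. What remains is a quadratic in one variable. Its minimum value gives the in-sample variance, and the location of the minimum gives the out of sample variance. The estimated means enter through one scalar, which two elementary inequalities control. No size condition on the parameters is needed for this, and we obtain convergence of expectations, as asserted in \cite{VCK}, and of all higher moments.

The finite sample laws met on the way are known, and the tools are classical. Conditioning on the sample mean to separate the two sources of noise is done in \cite{EK1}. The link with regression is due to \cite{BJ,KM}, and was used for general linear constraints in \cite{Frahm}. Projecting out regressors is the device of Frisch and Waugh \cite{FW}, also familiar as a way to compute the diagonal of an inverse Gram matrix. Recovering a law from its one-dimensional marginals is the device of Cram\'er and Wold \cite{CW}. Our contribution is the short and complete argument that their combination allows.

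Sec.~2 describes the problem with known parameters. Sec.~3 states the theorem, proves it in Secs.~3.1--3.3, and then discusses the hypotheses and the replica overlaps. Sec.~4 sums up.

\section{The Markowitz problem as a nearest point problem}

Let the returns have mean vector $m\in\mathbb{R}^N$ and positive definite covariance matrix $\sigma=DD^\top$. For a target return $\mu$, the optimal variance is
\[
\sigma^{*2}=\min\Big\{w^\top\sigma w:\ \sum_iw_i=1,\ m\cdot w=\mu\Big\}.
\]
As in \cite{VCK}, put $v=D^\top w$, $d=D^{-1}(1,\dots,1)^\top$ and $\theta=D^{-1}m$, and let $A=|d|^2$, $B=d\cdot\theta$, $C=|\theta|^2$. The variance becomes $|v|^2$ and the constraints become $d\cdot v=1$, $\theta\cdot v=\mu$. Let the subscript $\perp$ denote the component orthogonal to $d$, and set
\[
\Delta=\mu-\frac BA,\qquad s=|\theta_\perp|^2,\qquad \alpha^*=\frac1s=\frac{A}{AC-B^2}.
\]
The constraints are equivalent to $d\cdot v=1$, $\theta_\perp\cdot v=\Delta$. They fix two orthogonal components of $v$, so Pythagoras' theorem gives Merton's formula \cite{Merton}
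\begin{equation}\label{frontier}
\sigma^{*2}=\frac1A+\frac{\Delta^2}{s}.
\end{equation}
If all the means are equal, then $s=0$, feasibility requires $\Delta=0$, and the last term is read as zero.

\section{Sensitivity to noise and the projection method}

We observe $x_t=m+Dz_t$ for $t=1,\dots,T$, where the $z_t$ are independent standard normal vectors, and form
\[
\hat m=\frac1T\sum_tx_t,\qquad \hat\sigma=\frac1{T-1}\sum_t(x_t-\hat m)(x_t-\hat m)^\top .
\]
Let $\hat w$ minimize $w^\top\hat\sigma w$ subject to $\sum_iw_i=1$ and $\hat m\cdot w=\mu$. The out of sample and in-sample variances, relative to the true optimum, are
\[
q_0=\frac{\hat w^\top\sigma\hat w}{\sigma^{*2}},\qquad
q_{\rm in}=\frac{\hat w^\top\hat\sigma\hat w}{\sigma^{*2}} .
\]
In \cite{VCK} all weights are multiplied by $N$ and the divisor $T-1$ is replaced by $T$. Neither change affects the limits of these ratios.

\begin{theorem}
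Let $N,T\to\infty$ with $N/T\to r\in[0,1)$. Let $\sigma$, $m$ and the feasible target $\mu$ depend on $N$ in any way, and put
\[
\bar\sigma^2=\frac1A+\frac{\Delta^2}{s+(N-1)/T},\qquad \kappa=\frac{\bar\sigma^2}{\sigma^{*2}} .
\]
Then, in $L^j$ for every finite $j\ge1$,
\begin{equation}\label{general}
\frac{q_0}{\kappa}\to\frac1{1-r},\qquad \frac{q_{\rm in}}{\kappa}\to1-r .
\end{equation}
In particular, if $\alpha^*\to0$ or $\Delta=0$, then
\begin{equation}\label{main}
\E[q_0]\to\frac1{1-r},\qquad \E[q_{\rm in}]\to1-r,
\end{equation}
and the variances of $q_0$ and $q_{\rm in}$ tend to zero.
\end{theorem}

The result of \cite{VCK} is \eqref{main}. It is derived there under the assumption that $\alpha^*$, $\sigma^{*2}$ and the multiplier $\eta^*=\Delta/s$ are all $O(1/N)$, so it is contained in the theorem.

All limits of random variables below are in $L^j$ for every finite $j$, unless stated otherwise. By H\"older's inequality such limits can be added and multiplied. By uniform integrability, they follow from convergence in probability if each absolute moment stays bounded for large $N$. We shall use
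\begin{equation}\label{chi}
\chi_k^2/k\to1,\qquad k/\chi_k^2\to1\qquad(k\to\infty).
\end{equation}
These follow from the law of large numbers and from $\E[(\chi^2_k)^j]=2^j\,\Gamma(k/2+j)/\Gamma(k/2)\sim k^j$, valid for each fixed integer $j$, positive or negative, and large $k$.

\subsection{Separating the means from the covariances}

Multiply the $T\times N$ matrix with rows $z_t^\top$ on the left by an orthogonal matrix whose last row is $(1,\dots,1)/\sqrt T$. The entries are again independent standard normals. Call the first $n=T-1$ rows $Z$ and the last row $g^\top$. Then $g=\sqrt T\,\bar z$, where $\bar z$ is the average of the $z_t$, and
\[
Z^\top Z=\sum_tz_tz_t^\top-gg^\top=\sum_t(z_t-\bar z)(z_t-\bar z)^\top .
\]
The estimated problem is therefore to minimize $|Zv|^2/n$ subject to
\begin{equation}\label{constraints}
d\cdot v=1,\qquad (\theta+g/\sqrt T)\cdot v=\mu .
\end{equation}

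Condition on $g$. Almost surely \eqref{constraints} defines an affine space of dimension $p=N-2$. Let $v_0$ be its point nearest to the origin, let $\rho=|v_0|>0$, and let $e_1,\dots,e_p$ be an orthonormal basis of its directions. The vectors $v_0/\rho,e_1,\dots,e_p$ are orthonormal, so their images $y,X_1,\dots,X_p$ under $Z$ are independent standard normal vectors in $\mathbb{R}^n$. Write a feasible point as $v=v_0-\rho\sum_iu_ie_i$, and let $X$ be the matrix with columns $X_i$. The true and estimated variances of this point are
\begin{equation}\label{two}
|v|^2=\rho^2(1+|u|^2),\qquad \frac{|Zv|^2}{n}=\frac{\rho^2}{n}\,|y-Xu|^2 .
\end{equation}
The conditional law of $(y,X)$ does not involve $g$, $\sigma$, $m$ or $\mu$. These enter only through the common factor $\rho^2$.

\subsection{Reduction to one variable}

For $1\le p\le n$ the columns of $X$ are almost surely linearly independent, so $|y-Xu|^2$ has a unique minimizer $\hat u$. Minimize over $u_2,\dots,u_p$ first. This leaves
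\begin{equation}\label{one}
|y'-u_1x'|^2 ,
\end{equation}
where $y'$ and $x'$ are the projections of $y$ and $X_1$ on the orthogonal complement of $X_2,\dots,X_p$. That space has dimension $k=n-p+1$, and given $X_2,\dots,X_p$ the vectors $y'$ and $x'$ are independent and standard normal in it.

Let $\zeta=y'\cdot x'/|x'|$ be the component of $y'$ along $x'$. The minimum of \eqref{one} is attained at $u_1=\zeta/|x'|$, and its value is the sum of the squares of the other $k-1$ components of $y'$. Given $X$, all $k$ components are independent standard normals. In particular $\zeta$ is independent of $|x'|$, and
\begin{equation}\label{laws}
|y-X\hat u|^2\eqd\chi^2_{k-1},\qquad \hat u_1\eqd\zeta/\chi_k .
\end{equation}
Here and below, the numerator and denominator of such a ratio are independent.

For a fixed orthogonal matrix $O$, replacing $X$ by $XO$ preserves the law of $(y,X)$ and replaces $\hat u$ by $O^\top\hat u$. Hence $f\cdot\hat u\eqd\zeta/\chi_k$ for every unit vector $f$. The vector $h/\chi_k$, with $h$ standard normal in $\mathbb{R}^p$, has the same one-dimensional marginals, and thus the same characteristic function. So $\hat u\eqd h/\chi_k$. Since $k=T-N+2$, \eqref{chi} gives
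\begin{equation}\label{factors}
1+|\hat u|^2\eqd1+\frac{\chi^2_{N-2}}{\chi^2_{T-N+2}}\to\frac1{1-r},
\qquad
\frac{|y-X\hat u|^2}{n}\eqd\frac{\chi^2_{T-N+1}}{T-1}\to1-r .
\end{equation}

\subsection{Averaging over the sample mean}

It remains to show that $\rho^2/\bar\sigma^2\to1$. Formula \eqref{frontier}, applied to the constraints \eqref{constraints}, gives
\[
\rho^2=\frac1A+\frac{(\sqrt T\,\Delta-\xi/\sqrt A)^2}{S},\qquad
\xi=\frac{g\cdot d}{|d|},\qquad S=|\sqrt T\,\theta_\perp+g_\perp|^2 .
\]
Take the first coordinate axis of $d^\perp$ along $\theta_\perp$ (arbitrarily, if $s=0$). Then $S=(\sqrt{Ts}+g_1)^2+W$, where $g_1$ is standard normal and $W$ is an independent $\chi^2_{N-2}$ variable. The mean of $S$ is $M=Ts+N-1$, and
\[
\operatorname{Var}\frac SM=\frac{4Ts+2(N-1)}{M^2}\le\frac4{N-1},
\qquad
\frac MS\le2+\frac{2g_1^2+N}{W}.
\]
The second inequality uses $Ts\le2(\sqrt{Ts}+g_1)^2+2g_1^2$. By the first, $M/S\to1$ in probability. By the second and \eqref{chi}, each moment of $M/S$ stays bounded. Hence $M/S\to1$ in every $L^j$.

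Now $\bar\sigma^2=1/A+T\Delta^2/M$, so the numbers $c=\Delta\sqrt{T/M}/\bar\sigma$ and $\varepsilon=1/(\bar\sigma\sqrt{AM})$ satisfy $|c|\le1$ and $\varepsilon\le M^{-1/2}\to0$. As $\xi$ is standard normal,
\begin{equation}\label{rho}
\frac{\rho^2}{\bar\sigma^2}=1-c^2+(c-\varepsilon\xi)^2\,\frac MS\to1 .
\end{equation}
Inserting \eqref{factors} and \eqref{rho} into \eqref{two} proves \eqref{general}. Finally, $\kappa=1$ if $\Delta=0$, and otherwise $1/(1+\alpha^*)\le\kappa\le1$ as soon as $T\ge N$. This gives \eqref{main} and the vanishing of the variances, and completes the proof.\hfill$\square$

\subsection{The hypotheses and the critical point}

By \eqref{general}, the limits \eqref{main} hold if and only if $\kappa\to1$. It is remarked in \cite{VCK} that the size assumptions are only technical, but they cannot be dropped altogether. Take $N$ even and $\sigma=I$, let half the means be $N^{-1/2}$ and half $-N^{-1/2}$, and let $\mu=N^{-1/2}$. Then $A=N$, $s=1$ and $\Delta^2=1/N$, so $\kappa\to(2+r)/(2+2r)$, which is below $1$ for $r>0$. The factor $\kappa$ is the effect of estimating the means. It agrees with the correction found, in probability and under additional hypotheses, in \cite[Proposition~3.2]{EK1}.

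If the true means are used in the return constraint, then $\rho=\sigma^*$, and Secs.~3.1 and 3.2 alone prove \eqref{main} with no assumption on the parameters. The same is true if the return constraint is omitted, with $p=N-1$.

The critical point is already visible at finite size. Since $\E[1/\chi_k^2]=1/(k-2)$ for $k>2$, the two factors in \eqref{factors} have means
\[
\frac{T-2}{T-N}\qquad\text{and}\qquad\frac{T-N+1}{T-1}\qquad(T>N\ge3).
\]
The first mean is infinite for $T=N$ and $T=N-1$. For $T<N-1$ the equation $Xu=y$ almost surely has a continuum of solutions, each a portfolio with zero in-sample variance.

\subsection{The overlap matrix}

The replica symmetric overlap found in \cite{VCK} at positive temperature follows from the same computation. Assume $0<r<1$, $\kappa\to1$ and $N\sigma^{*2}\to\nu<\infty$, so that $N\rho^2\to\nu$. With the weights multiplied by $N$, the Hamiltonian is $N^2\rho^2|y-Xu|^2/(2T)$. The overlap of replicas $a$ and $b$, drawn independently from the Boltzmann distribution of the same sample, is
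\[
Q^{ab}=N\,v^a\cdot v^b=N\rho^2(1+u^a\cdot u^b).
\]
Write $\hat u=Ky$ with $K=(X^\top X)^{-1}X^\top$. At inverse temperature $\beta$ the Boltzmann distribution of $u$ is normal, with mean $Ky$ and covariance $TKK^\top/(\beta N^2\rho^2)$. The replicas can thus be realized as
\[
\sqrt N\rho\,u^a=\sqrt N\rho\,Ky^0+\sqrt{T/(\beta N)}\;Ky^a,\qquad a=1,2,\dots,
\]
where $y^0=y$ and $y^1,y^2,\dots$ are new independent standard normal vectors. Applying \eqref{factors} with $y$ replaced by $y^a$, and by $(y^a+y^b)/\sqrt2$ for $a\ne b$, gives $Ky^a\cdot Ky^b\to\delta^{ab}r/(1-r)$ for all $a,b\ge0$. Therefore
\[
Q^{ab}\to\nu+\frac r{1-r}\Big(\nu+\frac{\delta^{ab}}{\beta r}\Big)=\frac{\nu+\beta^{-1}\delta^{ab}}{1-r}.
\]
This is the saddle point value of \cite{VCK}. Here it is the limit of the overlaps themselves, so the Hessian test used there to check the saddle point is not needed.

\section{Summary}

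Given the sample mean, the estimated Markowitz problem is a scaled copy of a least squares problem that depends only on $N$ and $T$. This accounts for the universality found in \cite{VCK}. Projection and symmetry reduce the least squares problem to the quadratic \eqref{one}, built from two Gaussian vectors of dimension about $T-N$. Its minimum value is about $T-N$, and the square of its minimizer is of order $1/(T-N)$. That is why the in-sample variance vanishes at the rate at which the out of sample variance diverges. Estimating the means multiplies both by the same factor $\kappa$, which tends to $1$ under the assumptions of \cite{VCK}.

\end{document}
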